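# The Optimal Dimension of Lopsided Embeddings for the $\ell_p$ Chamfer Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

For point sets $A,B\subset\mathbb R^d$ of size at most $n$, the $\ell_p$ Chamfer distance is $\mathrm{CH}_p(A,B)=\sum_{a\in A}\min_{b\in B}\|a-b\|_p$. Feng and Woodruff showed that for $1<p<2$, a random linear map into $\ell_1^m$ with $m=\mathrm{poly}(\log n,1/\varepsilon)$ preserves it within a factor $1+\varepsilon$. We ask how small $m$ can be when both the map and the target norm may be designed freely.

For $1<p<2$ and $n,d\ge\mathrm{poly}(\log n,1/\varepsilon)$, the answer is $\Theta(\varepsilon^{-p/(p-1)}\log n)$. Thus no target norm improves on $\ell_1$, and every norm needs polynomially more in $1/\varepsilon$ than the $O(\varepsilon^{-2}\log n)$ measurements of the non-convex median estimator. For $p=1$, fixed $\varepsilon$ and large $d$, the answer is $\Theta(n^{1/\varepsilon}\log^{1+1/\varepsilon}n)$. We also find the optimal dimension for sums of $z$-th powers of distances, which becomes polynomial in $n$ exactly when $z>p$, and we show that nonlinear lopsided embeddings do no better than linear ones.

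## 1 Introduction

The Chamfer distance compares two point sets by charging each point of the first for its distance to the second:
$$\mathrm{CH}_p(A,B):=\sum_{a\in A}\min_{b\in B}\|a-b\|_p .$$
It can be $(1+\varepsilon)$-approximated in near-linear time for $p\in\{1,2\}$ [BIJ+23, FI25]. Feng and Woodruff [FW26] handle $1<p<2$ by a reduction to $\ell_1$. They use the *lopsided embedding* of [LLW23], a random matrix that almost never shrinks a vector and has small error in expectation. They observe that these two properties suffice to preserve a sum of minima, in dimension $m=\mathrm{poly}(\log n,1/\varepsilon)$.

This is much better than what is possible for all pairwise distances, where linear maps need dimension $n^{\Omega(1)}$ once $p\neq2$ [CS02, LMN05]. It suggests the following question.

> What is the least dimension of a normed space into which an oblivious linear map can embed $\ell_p$ while preserving the Chamfer distance?

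Existing lower bounds do not answer it. The bounds for sketching $\ell_p$, $p\le 2$, with failure probability $\delta$ scale as $\varepsilon^{-2}\log(1/\delta)$ [JW13, GLW+25]. They apply to arbitrary estimators, so they cannot exceed the cost of Indyk's median estimator [Ind06]. Wang and Woodruff [WW19] bound oblivious embeddings of $\ell_p$ into $\ell_p$, but they require two-sided control of many vectors at once. Chiclana and Iwen [CI25] allow every target norm, but consider all pairwise distances in $\ell_2$. The closest result is due to Li, Woodruff and Yasuda [LWY21, Theorem 1.5]. In our language, it says that preserving $\mathrm{CH}_1(A,\{0\})$ in $\ell_1^m$ incurs distortion $\Omega(\log n/\log m)$. This is specific to $p=1$ and the target $\ell_1$, and it is vacuous for $m\ge n$.

### 1.1 The Role of the Target Norm

The dimension $m$ is the number of values per point stored by the streaming algorithm of [FW26], and it is the dimension in which their solver runs. The target must carry a norm if the reduced instance is to be passed to a solver for normed spaces. There is no evident reason for that norm to be $\ell_1$. The error of a $p$-stable sketch comes from a few very large coordinates, and one might hope for a norm that ignores them as the median does. We therefore allow every norm, including one that depends on the random matrix.

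**Definition 1.1.** A *sketch of dimension $m$* is a matrix $T\in\mathbb R^{m\times d}$ together with a norm $\|\cdot\|$ on $\mathbb R^m$. Write $\mathrm{CH}_T(A,B)=\sum_{a}\min_b\|T(a-b)\|$. A distribution over such sketches is an *$(n,\varepsilon)$-Chamfer embedding of $\ell_p^d$* if, for all nonempty $A,B\subset\mathbb R^d$ of size at most $n$,
$$\Pr\big[\mathrm{CH}_p(A,B)\le \mathrm{CH}_T(A,B)\le(1+\varepsilon)\mathrm{CH}_p(A,B)\big]\ge .9 .$$
Let $m_p(n,\varepsilon)$ be the least $m$ for which such an embedding exists for every $d$.

Throughout, $q=p/(p-1)$. The constants $c,C>0$ may change from line to line, and they depend only on $p$ (and on $z$ in Theorem 5.1).

### 1.2 Our Contributions

Table 1 summarizes the results. All of our lower bounds hold for every target norm. The matching upper bounds use ordinary stable matrices into $\ell_1$, so the main contribution is the lower bounds.

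**Table 1.** Optimal dimension for constant $p$. For $1<p<2$ we assume that $\varepsilon$ is small and $n\ge\varepsilon^{-2q}$.

| Setting | Previous work | This paper |
|---|---|---|
| $1<p<2$ | $\mathrm{poly}(\log n,1/\varepsilon)$ suffices [FW26] | $\Theta(\varepsilon^{-q}\log n)$ (Theorem 3.6) |
| $p=1$, fixed $\varepsilon$ | distortion $\Omega(\log n/\log m)$ into $\ell_1^m$ [LWY21] | $\Theta(n^{1/\varepsilon}\log^{1+1/\varepsilon}n)$ (Theorem 4.3) |
| $z$-th powers, $1<p<2$, $z>p$, fixed $\varepsilon$ | — | $\Theta(n^{(1-p/z)/(p-1)})$ (Theorem 5.1) |
| Nonlinear lopsided maps, $1<p<2$ | — | $\Theta(\varepsilon^{-q}\log n)$ (Theorem 5.2) |

**General Case ($1<p<2$).** The optimal dimension is of order $\varepsilon^{-3}\log n$ at $p=1.5$, and of order $\varepsilon^{-11}\log n$ at $p=1.1$. Much smaller sketches already determine the Chamfer distance up to $1+\varepsilon$, so an indistinguishability argument cannot prove this.

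We instead construct a "short" and a "long" random vector. For every $T$, after conditioning on an event of probability $e^{-O(m\varepsilon^q)}$, the image of the long vector lies below that of the short vector in the *convex order*. A statistical test can tell the two images apart, but no norm can give the long one a larger mean. The event is defined by the leverage scores of $T$.

**Manhattan Case ($p=1$).** The approach of [FW26] has no polylogarithmic analogue at this endpoint. Distortion $2$ needs dimension $\Theta(n\log^2n)$, and distortion $1.1$ needs $\Theta(n^{10}\log^{11}n)$. Like [LWY21], we test the sketch on Cauchy vectors. We obtain the sharp bound for all norms by a majorization argument.

**Extensions and Theoretical Limits.** Squared distances are common in Chamfer losses. We show that they need polynomial dimension for every $1<p<2$, for example $\Theta(\sqrt n)$ at $p=1.5$ and fixed $\varepsilon$. We also extend the lower bound for lopsided embeddings to arbitrary measurable maps.

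## 2 Preliminaries

### 2.1 Convex Order and Leverage Scores

For integrable random vectors, write $X\preceq Y$ if $\mathbb Eh(X)\le\mathbb Eh(Y)$ for every convex Lipschitz function $h$. If $\xi\preceq\xi'$ are real, $y$ is a fixed vector, and $Z$ is independent of $\xi,\xi'$, then conditioning on $Z$ gives
$$Z+\xi y\preceq Z+\xi'y. \tag{1}$$

Let $T$ have columns $y_1,\dots,y_d$ and put $\Sigma=TT^\top$. The *leverage scores* $\tau_i=y_i^\top\Sigma^+y_i$ sum to $\operatorname{rank}T\le m$. By Cauchy–Schwarz, $\tau_i\Sigma-y_iy_i^\top$ is positive semidefinite. This gives the following fact.

**Fact 2.1.** Let $G\sim\mathcal N(0,I_d)$. If $\tau_i\le K^{-2}$, then $TG$ has the law of $Z+Kg'y_i$, where $Z\sim\mathcal N(0,\Sigma-K^2y_iy_i^\top)$ and $g'\sim\mathcal N(0,1)$ are independent.

### 2.2 Concentration

**Fact 2.2** ([BLM13, Mau03]). Let $\xi_1,\dots,\xi_r$ be independent copies of $\xi$, with average $\bar\xi$.

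1. If $\mathbb E|\xi|^k\le k!\,b^{k-1}$ for all integers $k\ge2$, then $\Pr[|\bar\xi-\mathbb E\xi|>t]\le2e^{-rt^2/(6b)}$ for $0<t\le1$.
2. If $\xi\ge0$, then $\Pr[\bar\xi\le\mathbb E\xi-t]\le e^{-rt^2/(2\mathbb E\xi^2)}$ for $t>0$.

We also use that a centered Gaussian vector satisfies $\mathbb E\|Z\|^2\le3(\mathbb E\|Z\|)^2$ in every norm. This follows from the Gaussian Poincaré inequality.

### 2.3 Stable Vectors

For $1\le p<2$, normalize the symmetric $p$-stable law so that $\Pr[|x|>t]\sim t^{-p}$. For $p=1$ we call it the Cauchy law. Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a Poisson process of rate one.

**Fact 2.3** (LePage series, [LT91, Section 5.1]). Let $x_i$ be independent $p$-stable variables, and let $y_i$ be finitely many vectors in an $m$-dimensional normed space. Then $\sum_ix_iy_i$ has the law of $\sigma X$, where
$$\sigma=\Big(\sum_i\|y_i\|^p\Big)^{1/p},\qquad X=\sum_{j\ge1}\Gamma_j^{-1/p}\theta_j, \tag{2}$$
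and the $\theta_j$ are i.i.d. symmetric random unit vectors independent of the $\Gamma_j$.

We need two standard consequences, which are proved in Appendix A.

**Lemma 2.4.** Let $X$ be as in (2).

1. With probability at least $.99$, we have $\|X\|\le Cm^{1/q}$ if $p>1$, and $\|X\|\le\ln m+C$ if $p=1$.
2. $\Pr[\|X\|\ge t]\ge t^{-p}/4$ for all $t\ge1$.

## 3 The General Case ($1<p<2$)

### 3.1 The Stable Embedding

The upper bound is the argument of [FW26] with the dimension made explicit. Deviation inequalities with exponent $q$ go back to [JS82, Pis83]. Appendix A proves the form we need.

**Lemma 3.1.** Let $T\in\mathbb R^{m\times d}$ have i.i.d. $p$-stable entries, scaled so that $\mathbb E\|Tv\|_1=\|v\|_p$. For $v\ne0$, the stretch $W=\|Tv\|_1/\|v\|_p$ satisfies, for all $t>0$,
$$\Pr[W\le1-t]\le e^{-cmt^q},\qquad \Pr[W\ge1+t]\le Cm^{1-p}t^{-p}.$$
In particular, $\mathbb E(W-1)_+\le Cm^{-1/q}$.

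### 3.2 Short and Long Vectors

Set
$$K=10^{1/(2-p)},\qquad \eta=250\varepsilon,\qquad R=(2\eta)^{-1/(p-1)},\qquad \rho=R^{-p}=(2\eta)^q .$$
Note that $\rho R=2\eta$. We assume $\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le10^{-3}$ depends only on $p$ and is small enough that $R>K$. Define two random amplitudes:
$$S=\begin{cases}R&\text{with probability }\rho,\\ K&\text{with probability }2\eta/K^2,\\0&\text{otherwise,}\end{cases}\qquad L=\begin{cases}R&\text{with probability }\rho,\\ 1&\text{with probability }\eta,\\0&\text{otherwise.}\end{cases}$$
The *short vector* $u$ and the *long vector* $v$ in $\mathbb R^d$ have coordinates
$$u_i=G_i+S_ig_i,\qquad v_i=G_i+L_ig_i .$$
Here $G_i,g_i$ are standard Gaussians, $S_i,L_i$ are copies of $S,L$, and all of these variables are independent.

The idea is as follows. A perturbation of amplitude $r$ adds about $r^p$ to the $p$-th power of the $\ell_p$ norm. Its effect on the mean of a convex function grows at least like $r$, and at least like $r^2$ while it is hidden by Gaussian noise. Since $p<2$, the amplitude-$K$ entries of $u$ outweigh the amplitude-$1$ entries of $v$ on all columns of low leverage, although they carry less $\ell_p$ mass. On the remaining $O(m)$ columns, the amplitude-$R$ entries of $u$ do the same, provided that $v$ happens to have none there.

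**Lemma 3.2 (Norm Gap).** Let $\mu_u=\mathbb E|u_1|^p$ and $\mu_v=\mathbb E|v_1|^p$. Then $(\mu_v/\mu_u)^{1/p}\ge1+6\varepsilon$. If $d\ge C\varepsilon^{-q-2}\ln n$, then each of the inequalities
$$\|u\|_p\le(1+\varepsilon)(d\mu_u)^{1/p},\qquad \|v\|_p\ge(1-\varepsilon)(d\mu_v)^{1/p}$$
fails with probability at most $1/(200n)$.

*Proof.* Let $\gamma=\mathbb E|g_1|^p$. Given $S_1$, the variable $u_1$ is Gaussian with variance $1+S_1^2$, and similarly for $v_1$. Using $(1+r^2)^{p/2}\le1+r^p$ and $K^{p-2}=1/10$, we get $\mu_u/\gamma\le1+\mathbb ES^p\le3$ and
$$\frac{\mu_v-\mu_u}{\gamma}=\eta(2^{p/2}-1)-\frac{2\eta}{K^2}\big((1+K^2)^{p/2}-1\big)\ge\eta\Big(\sqrt2-1-\frac15\Big)\ge\frac\eta5 .$$
Hence $(\mu_v/\mu_u)^{1/p}\ge(1+\eta/15)^{1/2}\ge1+\eta/40\ge1+6\varepsilon$.

For integers $k\ge2$, both $\mathbb E|u_1|^{pk}$ and $\mathbb E|v_1|^{pk}$ are at most
$$2^kk!\,\big((2K^2)^{pk/2}+\rho(2R^2)^{pk/2}\big)\le k!\,(CR^p)^{k-1}.$$
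By Fact 2.2(1), each of $\|u\|_p^p$ and $\|v\|_p^p$ is within a factor $1\pm\varepsilon$ of its mean, except with probability $2e^{-c\varepsilon^2\rho d}\le1/(200n)$. ∎

**Lemma 3.3 (One Coordinate).** Let $g,g'$ be standard Gaussians, independent of each other and of the amplitudes. Let $L^\circ$ have the law of $L$ conditioned on $L\ne R$. Then
$$\text{(i)}\ \ Kg'+Lg\preceq Kg'+Sg,\qquad\qquad\text{(ii)}\ \ L^\circ g\preceq Sg .$$

*Proof.* Fix a convex Lipschitz $h$ and put $\psi(r)=\mathbb Eh(rg)$. The function $\psi$ is convex and even, so it is nondecreasing on $[0,\infty)$.

For (i), we compare $\mathbb E\psi(\sqrt{K^2+L^2})-\psi(K)$ with $\mathbb E\psi(\sqrt{K^2+S^2})-\psi(K)$. The value $R$ contributes equally to both. Let $\kappa\ge0$ be the slope of the chord of $\psi$ over $[K,\sqrt2K]$. By convexity and $\sqrt{K^2+1}-K\le1/(2K)$,
$$\eta\big(\psi(\sqrt{K^2+1})-\psi(K)\big)\le\frac{\eta\kappa}{2K}\le\frac{2(\sqrt2-1)\eta\kappa}{K}=\frac{2\eta}{K^2}\big(\psi(\sqrt2K)-\psi(K)\big).$$

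For (ii), we have $\eta/(1-\rho)\le2\eta=\rho R$. Convexity then gives
$$\mathbb E\psi(L^\circ)-\psi(0)\le\rho R\big(\psi(1)-\psi(0)\big)\le\rho\big(\psi(R)-\psi(0)\big)\le\mathbb E\psi(S)-\psi(0).\qquad∎$$

**Lemma 3.4 (Order Reversal).** For every $T\in\mathbb R^{m\times d}$, there is an event $\mathcal E$ with $\Pr[\mathcal E]\ge e^{-2\rho K^2m}$ such that $(Tv\mid\mathcal E)\preceq Tu$. In particular, $\mathbb E[\|Tv\|\mid\mathcal E]\le\mathbb E\|Tu\|$ for every norm.

*Proof.* Let $H=\{i:\tau_i>K^{-2}\}$, so that $|H|\le K^2m$. Let $\mathcal E$ be the event that $L_i\ne R$ for all $i\in H$. Then $\Pr[\mathcal E]=(1-\rho)^{|H|}\ge e^{-2\rho K^2m}$. Conditioned on $\mathcal E$, the vector $Tv$ has the law of
$$TG+\sum_{i\in H}L_i^\circ g_iy_i+\sum_{i\notin H}L_ig_iy_i ,$$
with independent terms.

We replace the amplitudes by $S_i$, one index at a time. For $i\in H$, the replacement moves the sum up in the convex order, by (1) and Lemma 3.3(ii). For $i\notin H$, we first rewrite $TG$ in law as $Z+Kg'y_i$ using Fact 2.1. The sum is then $(Kg'+L_ig_i)y_i$ plus an independent vector, so (1) and Lemma 3.3(i) apply. Each step compares only laws, so different steps may use different decompositions of $TG$. After $d$ steps we reach $Tu$. ∎

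### 3.3 The Optimal Dimension

The sum in the Chamfer distance measures the mean of $\|Tu\|$, while the minimum finds a copy of $v$ for which $\mathcal E$ occurs.

**Lemma 3.5 (Hard Instance).** Let $\varepsilon\le\varepsilon_0$, $n\ge\varepsilon^{-2q}$ and $d\ge C\varepsilon^{-q-2}\ln n$. There are random $n$-point sets $U,V\subset\mathbb R^d$, each point having a density, with the following property. For every fixed sketch of dimension $m\le c\varepsilon^{-q}\ln n$, with probability at least $.9$,
$$\max_{x\in U}\|x\|_p\le1,\qquad\min_{x\in V}\|x\|_p>1+\varepsilon,\qquad\min_{x\in V}\|Tx\|\le\frac1n\sum_{x\in U}\|Tx\| . \tag{3}$$

*Proof.* Draw independent copies $u^1,\dots,u^n$ of $u$ and $v^1,\dots,v^n$ of $v$. With $\nu=(1+\varepsilon)(d\mu_u)^{1/p}$, set
$$U=\{u^j/\nu\}_{j\le n},\qquad V=\Big\{\tfrac{1-\varepsilon}{1+\varepsilon}\,v^j/\nu\Big\}_{j\le n}.$$
We have $(\frac{1-\varepsilon}{1+\varepsilon})^2(1+6\varepsilon)\ge(1-4\varepsilon)(1+6\varepsilon)>1+\varepsilon$. So Lemma 3.2 gives the first two inequalities of (3) with probability $.99$. For the third, we may assume $T\ne0$. Let $\Lambda=\mathbb E\|Tu\|$.

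**(The Average).** Jensen's inequality gives $\mathbb E\|TG\|\le\Lambda$. Given the amplitudes, $Tu$ is a centered Gaussian vector with covariance at most $2R^2\Sigma$. Hence $\mathbb E\|Tu\|^2\le2R^2\,\mathbb E\|TG\|^2\le6R^2\Lambda^2$. By Chebyshev's inequality,
$$\Pr\Big[\frac1n\sum_j\|Tu^j\|<(1-\varepsilon)\Lambda\Big]\le\frac{6R^2}{\varepsilon^2n}\le\frac{6\,\varepsilon^{-2q}}{500^2\,n}<.01 .$$

**(The Minimum).** Choose $c$ so that $2\rho K^2m\le\frac14\ln n$. By Lemma 3.4 and Markov's inequality,
$$\Pr\big[\|Tv\|\le(1+\varepsilon)\Lambda\big]\ge\Pr[\mathcal E]\cdot\frac{\varepsilon}{1+\varepsilon}\ge\frac{\varepsilon}{2n^{1/4}}\ge\frac1{2\sqrt n},$$
where the last step uses $n\ge\varepsilon^{-4}$. So with probability $.99$, some $j$ has $\|Tv^j\|\le(1+\varepsilon)\Lambda$. After scaling, these two estimates give the third inequality. ∎

**Theorem 3.6.** Let $1<p<2$ be constant, $\varepsilon\le\varepsilon_0$ and $n\ge\varepsilon^{-2q}$. Then
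$$m_p(n,\varepsilon)=\Theta\big(\varepsilon^{-p/(p-1)}\log n\big).$$
The upper bound is attained with target $\ell_1$, and the lower bound holds for every $d\ge C\varepsilon^{-q-2}\ln n$.

*Proof.* **(Lower Bound).** Suppose that an embedding has dimension $m\le c\varepsilon^{-q}\ln n$, and draw $U,V$ independently of it. With probability at least $.7$, (3) holds and the embedding succeeds on both $(\{0\},V)$ and $(U,\{0\})$. Then
$$1+\varepsilon<\mathrm{CH}_p(\{0\},V)\le\mathrm{CH}_T(\{0\},V)\le\tfrac1n\mathrm{CH}_T(U,\{0\})\le\tfrac{1+\varepsilon}n\mathrm{CH}_p(U,\{0\})\le1+\varepsilon,$$
a contradiction.

**(Upper Bound).** Take $T$ from Lemma 3.1 with $m=\lceil C\varepsilon^{-q}\ln n\rceil$. With probability $.99$, all of the at most $n^2$ nonzero differences $a-b$ have stretch at least $1-\varepsilon/4$. In that case $\mathrm{CH}_T\ge(1-\varepsilon/4)\mathrm{CH}_p$.

Let $b_a$ be an $\ell_p$-nearest neighbor of $a$ in $B$. Markov's inequality and the bound on $\mathbb E(W-1)_+$ give, with probability $.99$,
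$$\mathrm{CH}_T\le\sum_a\|T(a-b_a)\|_1\le(1+\varepsilon/4)\mathrm{CH}_p .$$
Dividing $T$ by $1-\varepsilon/4$ completes the proof. ∎

## 4 The Manhattan Case ($p=1$)

In this section $n$ is sufficiently large and $k=\frac12\ln n$. We show that the best distortion in dimension $m$ is essentially
$$\alpha:=\frac{\ln(nm)}{\ln(2m/k)}=1+\frac{\ln(nk/2)}{\ln(2m/k)} .$$

### 4.1 Cauchy Vectors in an Arbitrary Norm

The first lemma is a standard lower tail bound, as in [Ind06, WW19]. The second shows that no norm can substantially narrow the gap between the average and the minimum of $n$ Cauchy vectors. Both are proved in Appendix B.

**Lemma 4.1.** If $r\ge k$ and $x\in\mathbb R^r$ has i.i.d. Cauchy entries, then $\|x\|_1\ge r(\ln(r/k)-C)$ with probability at least $1-n^{-4}$.

**Lemma 4.2.** Let $X$ be as in (2) with $p=1$, in dimension $m\ge k$, and suppose that $\alpha\le\ln n$. There is a number $M\ge\ln n$ such that $n$ independent copies of $X$ satisfy, with probability at least $.95$,
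$$\frac1n\sum_i\|X_i\|\ge M-C,\qquad\min_i\|X_i\|\le M/\alpha+C .$$

### 4.2 The Optimal Dimension for $\ell_1$

**Theorem 4.3.** For every fixed $\varepsilon>0$, we have $m_1(n,\varepsilon)=\Theta_\varepsilon\big(n^{1/\varepsilon}\log^{1+1/\varepsilon}n\big)$ as $n\to\infty$. The lower bound holds for every $d\ge n^{\ln n}$.

*Proof.* **(Upper Bound).** Let $T$ have i.i.d. Cauchy entries divided by $m$, with target $\ell_1^m$. By Lemma 4.1 and a union bound, $\mathrm{CH}_T\ge(\ln(m/k)-C)\mathrm{CH}_1$ with probability $.99$.

The concatenation $(T(a-b_a))_{a\in A}$ lies in $\ell_1^{m|A|}$. It is a linear combination of the $md$ Cauchy variables, with coefficient vectors whose norms sum to $\mathrm{CH}_1$. So Lemma 2.4(1) gives $\mathrm{CH}_T\le(\ln(mn)+C)\mathrm{CH}_1$ with probability $.99$.

The ratio of the two factors is at most $1+\varepsilon$ once $\varepsilon\ln(m/k)\ge\ln(nk)+(2+\varepsilon)C$. After rescaling $T$, dimension $O_\varepsilon(k(nk)^{1/\varepsilon})$ therefore suffices.

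**(Lower Bound).** Let $\kappa=\kappa(\varepsilon)>0$ be a small constant. A sketch can be padded with zero rows, so it suffices to rule out $m=\lfloor\kappa k(nk)^{1/\varepsilon}/2\rfloor$. For this $m$ we have $\alpha\to1+\varepsilon$ as $n\to\infty$, so Lemma 4.2 applies. Moreover,
$$\alpha-1\ge\varepsilon\cdot\frac{\ln(nk)-\ln2}{\ln(nk)-\varepsilon\ln(1/\kappa)}\ge\varepsilon+\frac{\varepsilon\,(\varepsilon\ln(1/\kappa)-\ln2)}{2\ln n}. \tag{4}$$

Let $U$ consist of $n$ independent vectors in $\mathbb R^d$ with i.i.d. Cauchy entries. Apply Lemma 4.1 to each vector and Lemma 2.4(1) to their concatenation. With probability $.98$,
$$\frac{\frac1n\sum_{x\in U}\|x\|_1}{\min_{x\in U}\|x\|_1}\le\frac{\ln(dn)+C}{\ln(d/k)-C}\le1+\frac C{\ln n}.$$
Given the sketch, the vectors $Tx$ are independent copies of $\sigma X$, by Fact 2.3. With positive probability, the last display holds, the conclusion of Lemma 4.2 holds, and the embedding succeeds on both $(U,\{0\})$ and $(\{0\},U)$. In that case $\sigma>0$ and
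$$M-C\le(1+\varepsilon)\Big(1+\frac C{\ln n}\Big)\Big(\frac M\alpha+C\Big).$$
Dividing by $M\ge\ln n$ gives $\alpha\le1+\varepsilon+C_\varepsilon/\ln n$, where $C_\varepsilon$ does not depend on $\kappa$. This contradicts (4) when $\kappa$ is small enough. ∎

## 5 Extensions and Theoretical Limits

We return to constant $1<p<2$. The proofs for this section are in Appendix C.

### 5.1 Powers of Distances

For $z\ge1$, define $m_{p,z}(n,\varepsilon)$ as in Definition 1.1, with every distance in $\mathrm{CH}_p$ and $\mathrm{CH}_T$ raised to the power $z$.

**Theorem 5.1.** Let $z\ge1$ be constant, let $\varepsilon$ be sufficiently small, and let $n\ge\varepsilon^{-2q}$. Then
$$m_{p,z}(n,\varepsilon)=\Theta\big(\varepsilon^{-q}\log n+Q^{1/(p-1)}\big),\qquad Q=\begin{cases}0&z<p,\\ \varepsilon^{-1}\ln n&z=p,\\ n(\varepsilon n)^{-p/z}&z>p.\end{cases}$$

### 5.2 Nonlinear Lopsided Embeddings

The two guarantees of [FW26, Lemma 3.1] make sense for arbitrary maps. The next theorem shows that dropping linearity, or even continuity, does not reduce the dimension.

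**Theorem 5.2.** Let $\varepsilon\le\varepsilon_0/12$, $n\ge\varepsilon^{-2q}$ and $d\ge C\varepsilon^{-q-2}\ln n$. Let $f:\mathbb R^d\to\mathbb R^m$ be a jointly measurable random map, with a possibly random norm on $\mathbb R^m$. Suppose that:

1. **(Expected Error)** For all $x,y$, we have $\mathbb E\big|\|f(x)-f(y)\|-\|x-y\|_p\big|\le\varepsilon\|x-y\|_p$.
2. **(Non-contraction)** For any $n$ pairs $(x,y)$, with probability at least $.9$ all of them satisfy $\|f(x)-f(y)\|\ge(1-\varepsilon)\|x-y\|_p$.

Then $m=\Omega(\varepsilon^{-q}\log n)$. The linear map of Lemma 3.1 attains this bound.

## 6 Conclusion

We determined, up to constant factors, the dimension needed to preserve the $\ell_p$ Chamfer distance by an oblivious linear map for $1\le p<2$. Stable matrices into $\ell_1$ are optimal among all such maps and all target norms. Their extra cost over the median estimator is forced by convexity.

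Our results have several limitations. They concern embeddings, and they do not bound the time or space of general Chamfer algorithms. The constants depend on $p$, and also on $\varepsilon$ when $p=1$. For $1<p<2$, we leave open the ranges $n<\varepsilon^{-2q}$ and $d\ll\varepsilon^{-q-2}\log n$. Finally, Theorem 5.2 uses the bound on expected error. We do not know whether a nonlinear map can do better if it only has to preserve the Chamfer distance with constant probability.

## References

- [AFP00] L. Ambrosio, N. Fusco, D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford, 2000.
- [BBM01] J. Bourgain, H. Brezis, P. Mironescu. Another look at Sobolev spaces. In *Optimal Control and Partial Differential Equations*, 2001.
- [BIJ+23] A. Bakshi, P. Indyk, R. Jayaram, S. Silwal, E. Waingarten. A near-linear time algorithm for the Chamfer distance. NeurIPS, 2023.
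- [BL00] Y. Benyamini, J. Lindenstrauss. *Geometric Nonlinear Functional Analysis*. AMS, 2000.
- [BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- [CI25] R. Chiclana, M. Iwen. Fast dimensionality reduction from $\ell_2$ to $\ell_p$. arXiv:2510.25541.
- [CS02] M. Charikar, A. Sahai. Dimension reduction in the $\ell_1$ norm. FOCS, 2002.
- [FI25] Y. Feng, P. Indyk. Even faster algorithm for the Chamfer distance. ICALP, 2025.
- [FW26] Y. Feng, D. P. Woodruff. Fast approximate $\ell_p$ Chamfer distance via lopsided embeddings and structured JL. arXiv:2611.11151.
- [GLW+25] E. Gribelyuk, H. Lin, D. P. Woodruff, H. Yu, S. Zhou. Lifting linear sketches: optimal bounds and adversarial robustness. arXiv:2503.19629.
- [Ind06] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM* 53, 2006.
- [JS82] W. B. Johnson, G. Schechtman. Embedding $\ell_p^m$ into $\ell_1^n$. *Acta Math.* 149, 1982.
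- [JW13] T. S. Jayram, D. P. Woodruff. Optimal bounds for Johnson–Lindenstrauss transforms and streaming problems with subconstant error. *ACM Trans. Algorithms* 9, 2013.
- [LLW23] Y. Li, H. Lin, D. P. Woodruff. $\ell_p$-regression in the arbitrary partition model of communication. arXiv:2307.05117.
- [LMN05] J. R. Lee, M. Mendel, A. Naor. Metric structures in $L_1$: dimension, snowflakes, and average distortion. *European J. Combin.* 26, 2005.
- [LT91] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- [LWY21] Y. Li, D. P. Woodruff, T. Yasuda. Exponentially improved dimensionality reduction for $\ell_1$: subspace embeddings and independence testing. arXiv:2104.12946.
- [Mau03] A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.* 4, 2003.
- [Pis83] G. Pisier. On the dimension of the $\ell_p^n$-subspaces of Banach spaces, for $1\le p<2$. *Trans. AMS* 276, 1983.
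- [WW19] R. Wang, D. P. Woodruff. Tight bounds for $\ell_p$ oblivious subspace embeddings. SODA, 2019.

## A Proofs of Lemmas 2.4 and 3.1

John's theorem provides a Euclidean norm with $|x|\le\|x\|\le\sqrt m|x|$. Hence, for fixed coefficients $a_j$,
$$\mathbb E\Big\|\sum_ja_j\theta_j\Big\|^2\le m\sum_ja_j^2. \tag{5}$$
Call $(\Gamma_j)$ *regular* if $\Gamma_j\ge j/C_0$ and $|\Gamma_j-j|\le C_0j^{2/3}$ for all $j$. By the law of the iterated logarithm, this has probability at least $.995$ for a large constant $C_0$. A regular sequence satisfies $\sum_j|1/\Gamma_j-1/j|=O(1)$.

*Proof of Lemma 2.4.* Condition on a regular sequence. The first $m$ terms of (2) have total norm $O(m^{1/q})$ if $p>1$, and at most $\ln m+O(1)$ if $p=1$. By (5) and Markov's inequality, the rest of the series has norm $O(\sqrt m\cdot m^{1/2-1/p})=O(m^{1-1/p})$ with probability $.995$. This proves the first claim.

For the second, flipping the sign of $\theta_1$ preserves the law of $X$, and at least one of the two signs gives $\|X\|\ge\Gamma_1^{-1/p}$. So $\Pr[\|X\|\ge t]\ge\frac12(1-e^{-t^{-p}})\ge t^{-p}/4$. ∎

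*Proof of Lemma 3.1.* The stretch $W$ is the average of $m$ i.i.d. variables $W_i\ge0$ with mean $1$ and $\Pr[W_i>s]\le Cs^{-p}$. For $\lambda>0$, integrating this tail gives
$$\mathbb Ee^{-\lambda W_i}\le1-\lambda+\mathbb E\min(\lambda W_i,\lambda^2W_i^2)\le e^{-\lambda+C\lambda^p}.$$
Hence $\Pr[W\le1-t]\le e^{m(-\lambda t+C\lambda^p)}$. Taking $\lambda=ct^{1/(p-1)}$ proves the first bound.

For the second, some $W_i$ exceeds $mt$ with probability at most $Cm^{1-p}t^{-p}$. The variables $\min(W_i,mt)$ have mean at most $1$ and second moment at most $C(mt)^{2-p}$. By Chebyshev's inequality, their average reaches $1+t$ with probability at most $Cm^{1-p}t^{-p}$. Integrating the resulting tail bounds $\mathbb E(W-1)_+$. ∎

## B Proofs for Section 4

*Proof of Lemma 4.1.* We have $\Pr[|x_1|>t]=\frac2\pi\arctan\frac{\pi}{2t}$, which lies between $1/t-O(t^{-3})$ and $1/t$. So $\xi=\min(|x_1|,r/k)$ satisfies $\mathbb E\xi\ge\ln(r/k)-C$ and $\mathbb E\xi^2\le2r/k$. Fact 2.2(2) with $t=6$ gives failure probability at most $e^{-9k}\le n^{-4}$. ∎

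*Proof of Lemma 4.2.* For $a\in\mathbb R^m$, let $N(a)=\mathbb E\|\sum_{j\le m}a_j\theta_j\|$. This is a norm that is invariant under permutations and sign changes, and $N(e_1)=1$. We use two of its properties.

- If $a,b$ are nonnegative and nonincreasing, and every partial sum of $b$ is at most the corresponding partial sum of $a$, then $N(b)\le N(a)$. Indeed, by weak majorization $b$ is a convex combination of signed permutations of $a$.
- Changing $\theta_j$ changes $\|\sum_j a_j\theta_j\|$ by at most $2|a_j|$. By the Efron–Stein inequality, this variable has variance at most $\sum_ja_j^2$.

**(The Average).** Put $c_j=\min(1/\Gamma_j,100n)$, $X'=\sum_jc_j\theta_j$, $a_j=\mathbb Ec_j$ and $M=N(a_1,\dots,a_m)$. We have
$$a_1=\int_0^{100n}(1-e^{-1/t})\,dt\ge\int_0^{100n}\frac{dt}{1+t}\ge\ln(100n),\qquad a_j\ge\mathbb E\frac1{1+\Gamma_j}\ge\frac1{j+1}.$$
Therefore $M\ge a_1\ge\ln n$, and
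$$\sum_{j\le J}a_j\ge\ln(nJ)\quad\text{for all }J\ge1. \tag{6}$$
Jensen's inequality, conditional on $\theta_1,\dots,\theta_m$, gives $\mathbb E\|X'\|\ge M$.

Next we bound the variance of $\|X'\|$. We have $\mathbb Ec_2^2\le\mathbb Ec_1^2\le200n$. For $j\ge3$,
$$\mathbb E(c_j-1/j)^2\le\mathbb E(1/\Gamma_j-1/j)^2=\frac{j+2}{j^2(j-1)(j-2)}=O(j^{-3}).$$
Use the triangle inequality for $j\le m$ and (5) for $j>m$. This shows that $X'$ is within $O(\sqrt n)$ of $\sum_{j\le m}\theta_j/j$ in $L_2$. The norm of the latter vector has variance $O(1)$, so $\operatorname{Var}\|X'\|=O(n)$.

By Chebyshev's inequality, the average of $n$ copies of $\|X'\|$ is at least $M-C$ with probability $.99$. Also $\Pr[X'\ne X]\le1/(100n)$, so with probability $.99$ the truncation alters none of the copies.

**(The Minimum).** Let $b_j=1/(k+j)$ for $j\le m$. The event $\Gamma_1>k$ has probability $n^{-1/2}$. Given this event, $\Gamma_j=k+\Gamma_j'$ for a new Poisson process $\Gamma'$. Suppose that $\Gamma'$ is regular. Then
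$$\sum_{j\le m}|1/\Gamma_j-b_j|\le\sum_j|1/\Gamma'_j-1/j|=O(1).$$
By (5), the sum of the terms of $X$ with $j>m$ has norm $O(1)$ with probability $.99$. By the variance bound, $\|\sum_{j\le m}b_j\theta_j\|\le N(b)+O(1)$ with probability $.99$. Hence $\Pr[\|X\|\le N(b)+C]\ge n^{-1/2}/2$, and $\min_i\|X_i\|\le N(b)+C$ with probability $.99$.

It remains to show that $\alpha N(b)\le M$. We have $\sum_{j\le J}b_j\le\ln(1+J/k)$. By (6) and majorization, it suffices to check that $\alpha\ln(1+J/k)\le\ln(nJ)$ for $1\le J\le m$. For $J\le k$, this follows from $\alpha\le\ln n$. For $J>k$, we have $\ln(1+J/k)\le\ln(2J/k)$. The ratio $\ln(nJ)/\ln(2J/k)$ decreases in $J$ and equals $\alpha$ at $J=m$, which gives the claim. ∎

## C Proofs for Section 5

*Proof of Theorem 5.1.* **(Upper Bound).** Use Lemma 3.1 with $m$ a large constant times the stated bound. Let $\delta$ be a small constant times $\varepsilon$. As in Theorem 3.6, all differences have stretch at least $1-\delta$ with probability $.99$.

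Discard the points of $A$ that lie in $B$. Let $W_a$ be the stretch of $a-b_a$, and let $w_a$ be weights proportional to $\|a-b_a\|_p^z$ that sum to $1$. Up to rescaling $T$, it suffices to show $\sum_aw_aW_a^z\le1+O(\delta)$. We have
$$W_a^z\le1+C(W_a-1)_++CY_a,\qquad Y_a:=(W_a-1)_+^z .$$
By Markov's inequality, $\sum_aw_a(W_a-1)_+\le\delta$ with probability $.99$. For the last term, Lemma 3.1 gives $\Pr[Y_a>t]\le\beta t^{-r}$, where $r=p/z$ and $\beta=Cm^{1-p}$.

If $z<p$, then $\mathbb EY_a=O(m^{-z/q})=O(m^{-1/q})$, and Markov's inequality applies again. If $z\ge p$, then $\sum_aw_a^r\le n^{1-r}$, and so
$$\Pr\Big[\sum_aw_aY_a\ge\delta\Big]\le\sum_a\mathbb E\min\Big(\frac{w_aY_a}\delta,1\Big)\le\int_0^1\min\big(n,\ \beta n^{1-r}(\delta t)^{-r}\big)\,dt .$$
For $r<1$ the integral is $O(\beta Q)$. For $r=1$ it equals $x(1+\ln(n/x))$ with $x=\beta/\delta\le1$. In both cases it is below $.01$ once $m^{p-1}\ge CQ$.

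**(Lower Bound).** By Jensen's inequality, the last inequality of (3) implies $\min_V\|Tx\|^z\le\frac1n\sum_U\|Tx\|^z$. So the proof of Theorem 3.6 gives $m=\Omega(\varepsilon^{-q}\log n)$ for every $z\geq 1$.

Now let $z\ge p$, and let $U$ consist of $n$ independent vectors in $\mathbb R^d$ with i.i.d. $p$-stable entries. By the weak law of large numbers for tails $\sim1/t$, we have $\|x\|_p^p/(d\ln d)\to1$ in probability as $d\to\infty$. So for large $d$, after a common rescaling, all $x\in U$ satisfy $1\le\|x\|_p^z\le1+\varepsilon$ with probability $.99$. If the embedding also succeeds on $(\{0\},U)$ and $(U,\{0\})$, then
$$\min_{x\in U}\|Tx\|\ge1,\qquad\sum_{x\in U}(\|Tx\|^z-1)\le3\varepsilon n .$$
Given the sketch, write the vectors $Tx$ as $\sigma X_1,\dots,\sigma X_n$ using Fact 2.3. Let $\lambda=Cm^{1/q}\ge1$ be the bound of Lemma 2.4(1). With probability $.99$ we have $\|X_1\|\le\lambda$, which forces $\sigma\ge1/\lambda$. Thus, with probability at least $.78$,
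$$\sum_i(\|X_i\|^z-\lambda^z)_+\le3\varepsilon n\lambda^z. \tag{7}$$
Since $\lambda^p=\Theta(m^{p-1})$, it remains to show that $\lambda^p=\Omega(Q)$.

Suppose that $z>p$. By Lemma 2.4(2), some $i$ has $\|X_i\|^p\ge n/20$ with probability $.99$. Then (7) gives $(n/20)^{z/p}\le4\varepsilon n\lambda^z$, as required.

Suppose that $z=p$. Since $Q=O(\sqrt n)$, we may assume $\lambda^p\le\sqrt n$. Let $Z_i=\min((\|X_i\|^p-\lambda^p)_+,n)$. Conditional on the sketch, Lemma 2.4(2) gives
$$\mathbb EZ_i\ge\frac14\int_0^n\frac{dt}{\lambda^p+t}\ge\frac{\ln n}8 .$$
Also $\operatorname{Var}Z_i\le n\,\mathbb EZ_i$. By Chebyshev's inequality, $\sum_iZ_i\ge n\ln n/16$ with probability at least $1-32/\ln n$, which exceeds $.9$ for small $\varepsilon$. Then (7) gives $\lambda^p\ge\ln n/(48\varepsilon)$. ∎

*Proof of Theorem 5.2.* Linearizing an embedding by differentiation is classical for Lipschitz maps [BL00]. Here $f$ is Lipschitz only in expectation, so we first show that it has bounded variation, by a mollification argument as in [BBM01].

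**Step 1. Bounded Variation.** The first assumption gives $\mathbb E\|f(x)-f(y)\|\le2\|x-y\|_p$. By Fubini's theorem, $f$ is almost surely locally integrable. Let $\phi$ be a smooth, compactly supported probability density, and let $f_h(w)=\int f(w-hx)\phi(x)\,dx$. Then
$$\partial_if_h(w)=\int\frac{f(w-hx)-f(w)}h\,\partial_i\phi(x)\,dx .$$
With $\Omega=(0,1)^d$, it follows that $\mathbb E\int_\Omega\sum_i\|\partial_if_h\|$ is bounded uniformly in $h$. By Fatou's lemma, almost surely these integrals stay bounded along some sequence $h\to0$. Since $f_h\to f$ in $L_1(\Omega)$, the map $f$ almost surely has bounded variation on $\Omega$.

**Step 2. Differentiation.** Write $D_h(x)=(f(w+hx)-f(w))/h$. The Calderón–Zygmund theorem [AFP00, Theorem 3.83] states that if $f$ has bounded variation on $\Omega$, then for almost every $w\in\Omega$ there is a matrix $T$ such that $D_h(x)\to Tx$ in $L_1$ on bounded sets as $h\to0$.

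Draw $w$ uniformly from $\Omega$ and let $T$ be this matrix. Independently, draw $U,V$ from Lemma 3.5 with $12\varepsilon$ in place of $\varepsilon$. Each point $x\in U\cup V$ has a density, so $\|D_h(x)\|\to\|Tx\|$ in probability.

**Step 3. Contradiction.** Fix $h$ and condition on $w,U,V$. The two assumptions and Markov's inequality show that, with probability at least $.8$,
$$\sum_{x\in U}\|D_h(x)\|\le(1+10\varepsilon)\sum_{x\in U}\|x\|_p\quad\text{and}\quad\|D_h(x)\|\ge(1-\varepsilon)\|x\|_p\ \text{ for all }x\in V .$$
These are closed conditions. Letting $h\to0$, they also hold with probability at least $.8$ when $Tx$ replaces $D_h(x)$.

The sketch $(T,\|\cdot\|)$ is independent of $U,V$. If $m\le c(12\varepsilon)^{-q}\ln n$, then (3) holds with parameter $12\varepsilon$ with probability at least $.9$. On the intersection of the two events,
$$(1-\varepsilon)(1+12\varepsilon)<\min_{x\in V}\|Tx\|\le\frac1n\sum_{x\in U}\|Tx\|\le1+10\varepsilon,$$
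which is impossible for $\varepsilon\le1/12$. ∎
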